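# Sharp bounds on the censoring bias of time-dependent concordance for correctly specified survival models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antolini's time-dependent concordance is biased by censoring, and Faruk, Palczewski and Aivaliotis observed that the bias can have either sign. We determine how large its limit can be when the evaluated model is correct. Event times are continuous, censoring is independent of event times and covariates, and tied predictions score one half. Let θ be the proportion of comparable pairs that remain usable under censoring. The bias lies between $-(1-\theta)/2$ and $(1-\theta)/(1+\sqrt{1-\theta})$, and these are the best bounds in terms of θ. For proportional or converging hazards, we prove that the excess of the incident/dynamic AUC over one half, multiplied by the marginal survival function, never increases. For every marginal event-time distribution, censoring distribution and horizon, this determines the closure of the joint range of the censored and uncensored indices. In particular, censoring can lower the C-index of a correct Cox model by at most $1/8$ and raise it by at most $1/2$. Both constants are sharp. The bound $1/8$ fails once event times are grouped into periods.

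## 1 Introduction

Concordance indices are among the most frequently reported measures of the quality of a survival model. Harrell's C-index [1] compares one risk score per individual. The time-dependent concordance of Antolini et al. [2] compares two predicted survival curves at the first event of the pair, so it also applies when the curves cross. Both indices discard pairs whose order is hidden by censoring, and their limits therefore depend on the censoring distribution [3–6]. Inverse probability of censoring weighting removes this dependence [4,5].

Faruk, Palczewski and Aivaliotis [7] introduced the weighted version of Antolini's index and proved convergence of the weighted and unweighted estimators. They connected the two limits by an identity involving the proportion θ of usable pairs. Their simulations show an upward bias under proportional hazards (PH), and a downward bias after part of the test data is permuted to spoil the early predictions. They also report a downward difference on heart failure data. Their identity bounds the absolute bias by $1-\theta$. It leaves open how much bias, and in which direction, is compatible with a correct model.

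Several other results are close to this question. Heagerty and Zheng [8] expressed concordance as a weighted average of the incident/dynamic area under the ROC curve (AUC). The bias is thus governed by how the AUC changes over time. Under PH that change comes from selection among survivors, which is studied in the frailty literature [9]. Gandy and Matcham [10] showed that the true model need not maximise Antolini's index. Komiyama and Matsuda [11] obtained sharp bounds on the C-index of a fixed score, given the observed-data distribution, when censoring may be arbitrarily dependent. We know of no earlier sharp bounds on the bias of a correct model under independent censoring.

We give such bounds for continuous event times. Theorem 1 covers all correct models, including those with crossing survival curves. Theorem 2 limits how fast the AUC can rise when hazards are proportional or converge. Theorem 3 shows that, together with $1/2\le\mathrm{AUC}\le1$, this limit accounts for every restriction that PH places on the pair of indices, up to closure. The constant $1/8$ follows.

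Section 2 states the results, Section 3 gives examples and Section 4 discusses their scope. The proofs are in Appendix A.

## 2 Discrimination measures

Individual $i$ has covariates $Z_i$, event time $T_i$ and censoring time $D_i\in[0,\infty]$. A survival model supplies a curve $S(t;Z_i)$. We assume throughout:

- **(R1)** The triples $(Z_i,T_i,D_i)$ are independent and identically distributed.
- **(R2)** $D_i$ is independent of $(Z_i,T_i)$. We write $G(t)=\mathbb P(D_i>t)$.
- **(R3)** Given $Z_i$, the time $T_i$ has a density on $(0,\infty)$.

Let $F$ be the distribution function of $T_i$, and let $\bar F=1-F$. The model is *correct* if $S(t;Z_i)=\mathbb P(T_i>t\mid Z_i)$. The covariates need not include everything that affects risk.

### 2.1 Existing Measures and Their Relationship

For two individuals $i\ne j$, put $V=T_i\wedge T_j$. Give the pair the score $K=1$, $1/2$ or $0$ according as the individual who fails first has the lower, the same or the higher value of $S(V;\cdot)$. Fix a horizon $T_{max}\in(0,\infty]$ and define

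$$
\pi=\mathbb P(V<T_{max}),\qquad \theta=\mathbb P(V<D_i\wedge D_j\mid V<T_{max}).
$$

We suppose that $\pi>0$ and $0<\theta<1$. The concordances of all comparable pairs, of usable pairs and of discarded pairs are

$$
\begin{aligned}
C&=\mathbb E[K\mid V<T_{max}],\\
C^{td}&=\mathbb E[K\mid V<T_{max},\ V<D_i\wedge D_j],\\
\tilde C&=\mathbb E[K\mid V<T_{max},\ V\ge D_i\wedge D_j].
\end{aligned}
$$

Antolini's estimator converges to $C^{td}$, and the weighted estimator of [7] targets $C$. We call $C^{td}-C$ the *bias*. For a PH model, $C^{td}$ is also the limit of Harrell's index with the same horizon.

The identity in Section 2.3 of [7] is

$$
C=\theta C^{td}+(1-\theta)\tilde C,\qquad\text{so that}\qquad C^{td}-C=(1-\theta)(C^{td}-\tilde C). \tag{1}
$$

**Remark 1.** Tied predictions score zero in [7]. We use the customary one half, as in [10]. The definitions agree when ties have probability zero. The sharpness statements below also hold among models without ties.

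**Remark 2.** For arbitrary models, the bound $|C^{td}-C|\le1-\theta$ cannot be improved. Let $Z$ be uniform on $\{1,\dots,k\}$, let $T$ be uniform on $(Z,Z+1)$, and censor everyone at the time $t_0$ that gives usable proportion θ. The predictions $\exp\{-(t/t_0)^{a(z)}\}$, with $a$ positive and strictly monotone, reverse their order at $t_0$. As $k\to\infty$, the pair $(C^{td},\tilde C)$ tends to $(1,0)$ or $(0,1)$.

### 2.2 Bias of Correct Models

A correct model can score below one half on the discarded pairs, because hazards may cross before the survival curves do. The next result limits how low that score can be.

**Theorem 1 (Bias of Correct Models).** *Assume (R1–R3) and that the model is correct. Then $C^{td}\ge1/2$ and*

$$
(1-\theta)\tilde C\ \ge\ \alpha(1-\theta)-\alpha^2(1-C)\qquad\text{for every }\alpha\in[0,1]. \tag{2}
$$

*Consequently,*

$$
-\frac{1-\theta}{2}\ \le\ C^{td}-C\ \le\ \frac{1-\theta}{1+\sqrt{1-\theta}}. \tag{3}
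$$

*For each $\theta\in(0,1)$, these bounds are the infimum and supremum of the bias over all correct models, horizons and censoring distributions with usable proportion θ.*

The proof is in Appendix A.1. Both ends of (3) are approached by survival curves that do not cross. The upper end is approached by populations in which events before the horizon are rare.

### 2.3 Bias under Proportional and Converging Hazards

We now add a condition on the hazard $\lambda(t;z)$.

- **(R4)** $\lambda(t;z)=\lambda_0(t)\,h(t,r(z))$, where $r$ is a real-valued score, $\lambda_0\ge0$ and $h>0$. Whenever $\rho<\rho'$, the ratio $h(t,\rho')/h(t,\rho)$ is at least one and is non-increasing in $t$.

PH models satisfy (R4). So do proportional odds models and Cox models with an independent gamma frailty integrated out. In these two cases, $h(t,\rho)=\rho/\{1+\gamma\rho\int_0^t\lambda_0\}$ for $\rho>0$ and a constant $\gamma>0$.

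Write $S_i(t)=S(t;Z_i)$ and $\lambda_i(t)=\lambda(t;Z_i)$. For a correct model, $f(t)=\mathbb E[\lambda_i(t)S_i(t)]$ is the marginal density. On the set $\mathcal T=\{t:0<f(t)<\infty\}$, which has full $F$-measure, put

$$
\mathrm{AUC}(t)=\frac{\mathbb E[\max\{\lambda_i(t),\lambda_j(t)\}S_i(t)S_j(t)]}{2f(t)\bar F(t)}. \tag{4}
$$

Under (R4), this is a version of $\mathbb E[K\mid V=t]$ and is the incident/dynamic AUC [8] of the score $r$. It lies in $[1/2,1]$.

**Theorem 2 (Growth of the Time-Dependent AUC).** *Assume (R1–R4) and that the model is correct. Then $\bar F(t)\{\mathrm{AUC}(t)-1/2\}$ is non-increasing on $\mathcal T$.*

The proof is in Appendix A.2. For example, the excess of the AUC over one half cannot double until half of those at risk have failed.

To describe the possible values of the two indices, put $p=F(T_{max})$ and $g(x)=G(F^{-1}(x))^2$. For $0\le a\le b\le1$, define

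$$
u_{a,b}(x)=(b-x)I_{\{a<x<b\}},
$$

$$
\Gamma(a,b)=1-\frac1\pi\int_0^p u_{a,b}\,dx,\qquad
\Gamma^{td}(a,b)=1-\frac1{\theta\pi}\int_0^p u_{a,b}\,g\,dx.
$$

These are the two indices for a population that is ordered perfectly, except for one group of indistinguishable individuals who fail between the quantiles $a$ and $b$.

For $c\in[1/2,1]$, let $a_c\in[0,p]$ and $b_c\in[0,1]$ solve

$$
\Gamma(a_c,1)=\Gamma(0,b_c)=c.
$$

On these intervals both functions are continuous and strictly monotone, with range $[1/2,1]$. The solutions are therefore unique and continuous in $c$.

**Theorem 3 (Joint Range of the Two Indices).** *Assume (R1–R3), and fix $F$, $G$ and $T_{max}$. The closure of the set of pairs $(C,C^{td})$ produced by correct PH models with marginal distribution $F$ is*

$$
\big\{(c,c'):\ 1/2\le c\le1,\quad \Gamma^{td}(0,b_c)\le c'\le\Gamma^{td}(a_c,1)\big\}. \tag{5}
$$

*The closure is the same for the larger class of correct models satisfying (R4).*

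**Corollary 1 (Largest Bias under Proportional or Converging Hazards).** *Assume (R1–R4) and that the model is correct. Then*

$$
-\frac{\pi(1-\theta)}{2\big(1+\sqrt{1-\theta\pi}\big)^2}\ \le\ C^{td}-C\ \le\ \frac{1-\theta}{2}. \tag{6}
$$

*For every $\theta\in(0,1)$ and $\pi\in(0,1]$, both bounds are approached by PH models. For fixed π and unrestricted censoring, the infimum of the bias is $-\pi/8$ and its supremum is $1/2$. Moreover, for every censoring distribution and horizon,*

$$
1-C\ \ge\ 2(1-C^{td})^2. \tag{7}
$$

These results are proved in Appendices A.3 and A.4. By (7), a correct Cox model with $C^{td}=0.60$ has $C\le0.68$, however heavy the censoring.

**Remark 3.** Our extremal examples for (3) and (6) censor everyone at one time before $T_{max}$. The convergence theorem in [7] requires $G$ to be bounded away from zero. The bounds remain sharp among censoring distributions with some positive lower bound. To see this, replace $G^2$ by $\eta+(1-\eta)G^2$, move the censoring time to restore θ, and let $\eta\to0$. The change in $C^{td}$ tends to zero.

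## 3 Numerical Examples

All numbers in this section are evaluations of explicit formulas.

### 3.1 Example 1: Size of the Bounds

**Table 1.** Infimum and supremum of the bias, rounded to three decimals.

| θ | Any model | Correct model | Correct PH, $\pi=1$ | Correct PH, $\pi=0.5$ |
|---|---|---|---|---|
| 0.90 | ±0.100 | −0.050, 0.076 | −0.029, 0.050 | −0.008, 0.050 |
| 0.75 | ±0.250 | −0.125, 0.167 | −0.056, 0.125 | −0.019, 0.125 |
| 0.50 | ±0.500 | −0.250, 0.293 | −0.086, 0.250 | −0.036, 0.250 |
| 0.25 | ±0.750 | −0.375, 0.402 | −0.108, 0.375 | −0.050, 0.375 |

Proportional hazards restrict the downward bias much more than the upward bias, especially when few events precede the horizon.

### 3.2 Example 2: Downward Bias with PH Data

Let a proportion $w$ of the population have hazard $1$, and the remainder have hazard $1/H$, where $H>1$. Take $T_{max}=\infty$. Then

$$
C=\frac12+w(1-w)\frac{H-1}{H+1},\qquad
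\mathrm{AUC}(0+)=\frac12+\frac{w(1-w)(H-1)}{2(wH+1-w)}.
$$

If everyone is censored at $t_0$, then $C^{td}\to\mathrm{AUC}(0+)$ as $t_0\to0$. The limiting bias is negative whenever $1/2<w<1$. For $w=0.8$ and $H=10$, we obtain $C=0.631$ and $C^{td}\to0.588$. Downward bias therefore needs no error in the model.

As $H\to\infty$, we have $\bar F(t)\to1-w+we^{-t}$, while the function in Theorem 2 tends to the constant $(1-w)/2$. Hence the factor $\bar F$ in that theorem cannot be replaced by $\bar F^{\gamma}$ for any $\gamma<1$.

### 3.3 Example 3: Discretised PH Data

The experiments in [7] group event times into periods and discard pairs that fail in the same period. Corollary 1 does not extend to that setting.

Take two periods before the horizon. An individual with relative risk $\rho$ survives beyond the first with probability $(1-\eta)^\rho$ and beyond the second with probability $e^{-L\rho}$. Let $\rho=1$ with probability $w$ and $\rho=L^{-2}$ otherwise. Censor everyone after the first period, and let $L\to\infty$.

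In the limit, ordered comparable pairs with first event in period one have probability $w\eta(1-w\eta)$ and concordance

$$
\frac12+\frac{1-w}{2(1-w\eta)}.
$$

Those with first event in period two have probability $w(1-\eta)(1-w)$ and concordance one. Put $\eta=\theta(1-w)/(1-\theta)$ and let $w\to1$. The usable proportion tends to θ, and the bias tends to $-(1-\theta)/2$. A correct Cox model can thus have a bias arbitrarily close to $-1/2$ after discretisation.

## 4 Discussion

Identity (1) treats the two directions of bias symmetrically. Correct models break this symmetry. Under proportional or converging hazards, the downward bias is at most $\pi/8$, whereas the upward bias can approach $1/2$ for every π. This agrees with the predominance of upward bias in the literature reviewed in [7].

The bounds also have a diagnostic use. Under (R1–R3), a limiting difference between the unweighted and weighted estimators that violates (3) rules out a correct model, provided the weighted estimator is consistent. A violation of (6) rules out a correct model satisfying (R4). These are population statements, and a formal test would have to allow for sampling error. By Example 3, they should not be applied directly to the discretised heart failure analysis in [7].

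The upper bound in Theorem 1 is sharp as a function of θ alone. We have not determined the best upper bound over all correct models when π is also prescribed. Covariate-dependent censoring is also outside our results.

## Appendix A: Proofs

We use two classical facts.

**(F1) Chebyshev's inequality [12].** Let ν be a probability measure on the real line. If $w\ge0$ and β are non-increasing, β is bounded and $0<\int w\,d\nu<\infty$, then

$$
\frac{\int w\beta\,d\nu}{\int w\,d\nu}\ge\int\beta\,d\nu.
$$

**(F2) Single crossing.** Suppose that $\int\psi=0$ and that, almost everywhere, $\psi\le0$ to the left of some point and $\psi\ge0$ to its right. Then $\int\psi k\le0$ for every bounded non-increasing $k$. The inequality is reversed for non-decreasing $k$. To see this, subtract from $k$ its value at the crossing point.

For a correct model, let $\underline S=\min(S_i,S_j)$ and $\overline S=\max(S_i,S_j)$. Then

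$$
M(s,t):=\mathbb E[K I_{\{s<V\le t\}}]=\mathbb E\int_s^t\overline S\,d(-\underline S). \tag{8}
$$

Indeed, given the covariates, the density of the event that $i$ fails first is $-S_i'S_j$. This gives the integrand wherever $S_i\ne S_j$. On $\{S_i=S_j\}$ the derivatives agree almost everywhere, so the score one half gives the same integrand. A general intensity formula of this kind is in [10, Lemma 1].

Under (R4), the individual with the larger score $r$ has the larger hazard at all times. Since $V$ has density $2f\bar F$, formula (8) shows that (4) is a version of $\mathbb E[K\mid V=t]$.

### A.1 Bias of Correct Models

*Proof of Theorem 1.* By (8),

$$
M(0,t)\ge\tfrac12\mathbb E[1-\underline S(t)^2]\ge\tfrac12\mathbb E[1-S_i(t)S_j(t)]=\tfrac12\mathbb P(V\le t).
$$

Write $\tau=T_{max}$. Setting $t=D_i\wedge D_j\wedge\tau$ and averaging gives $C^{td}\ge1/2$, by (R2). The lower bound in (3) now follows from (1) and $\tilde C\le1$.

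To prove (2), fix $t\in[0,\tau]$ and put $\kappa=\bar F(t)$ and $\sigma=\bar F(\tau)$. Thus $\pi=1-\sigma^2$. We show that

$$
\alpha^2\{\pi-M(0,\tau)\}+M(t,\tau)\ge\alpha(\kappa^2-\sigma^2). \tag{9}
$$

The left side is non-negative, so we may assume that $\alpha>0$ and $\kappa>\sigma$. For $y\in[0,1]$, define

$$
q(y)=\mathbb P\{S_i(t)>y\},\qquad \tilde q(y)=\mathbb P\{S_i(\tau)>y\},\qquad Q(y)=\int_0^y q.
$$

Then $0\le\tilde q\le q$, $Q(1)=\kappa$ and $\int_0^1\tilde q=\sigma$. Let $\ell\in[0,1)$ be the smallest solution of $Q(\ell)=\sigma$.

*Step 1: pairs before $t$.* Since $\overline S\le1$ and the two individuals are independent,

$$
M(0,t)\le1-\mathbb E\,\underline S(t)=1-\int_0^1q^2\,dy. \tag{10}
$$

*Step 2: pairs after $t$.* In (8), write $\overline S=\underline S+(\overline S-\underline S)$. The contribution of the first term to $M(t,\tau)$ is

$$
\tfrac12\mathbb E[\underline S(t)^2-\underline S(\tau)^2]=\int_0^1y(q^2-\tilde q^2)\,dy.
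$$

For the second term, use symmetry, the bound $S_j(s)\ge S_j(\tau)$ and independence:

$$
\begin{aligned}
2\,\mathbb E\int_t^\tau\{S_j(s)-S_i(s)\}_+\,d(-S_i(s))
&\ge2\,\mathbb E\int_{S_i(\tau)}^{S_i(t)}\{S_j(\tau)-y\}_+\,dy\\
&=2\int_0^1\{q(y)-\tilde q(y)\}\Big(\int_y^1\tilde q\Big)dy\\
&=2\int_0^1\tilde q\,Q\,dy-\sigma^2.
\end{aligned}
$$

Adding the two contributions and using $\tilde q^2\le\tilde q q$ gives

$$
M(t,\tau)\ge\int_0^1yq^2\,dy-\sigma^2+\int_0^1\tilde q\,(2Q-yq)\,dy.
$$

The function $2Q(y)-yq(y)=Q(y)+\int_0^y\{q(x)-q(y)\}\,dx$ is non-decreasing, because $q$ is non-increasing. Apply (F2) to $\psi=\tilde q-qI_{[0,\ell]}$. It shows that the last integral is at least

$$
\int_0^\ell q\,(2Q-yq)\,dy=\sigma^2-\int_0^\ell yq^2\,dy.
$$

Therefore

$$
M(t,\tau)\ge\int_\ell^1yq^2\,dy. \tag{11}
$$

*Step 3: combining the estimates.* The left side of (9) equals $\alpha^2\{1-\sigma^2-M(0,t)\}+(1-\alpha^2)M(t,\tau)$. By (10) and (11), it is at least

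$$
\alpha^2\Big(\int_0^\ell q^2\,dy-\sigma^2\Big)+\int_\ell^1\{y+\alpha^2(1-y)\}q^2\,dy. \tag{12}
$$

Convexity gives $y+\alpha^2(1-y)\ge\{y+\alpha(1-y)\}^2$. Also,

$$
\int_\ell^1\frac{dy}{\{y+\alpha(1-y)\}^2}=\frac{1-\ell}{\ell+\alpha(1-\ell)}.
$$

By the Cauchy–Schwarz inequality, the second term of (12) is at least $(\kappa-\sigma)^2\{\alpha+\ell/(1-\ell)\}$.

If $\sigma=0$, then $\ell=0$ and (9) follows. Otherwise $\ell>0$ and $\int_0^\ell q^2\ge\sigma^2/\ell$. In that case (12) is at least

$$
\begin{aligned}
\alpha^2\sigma^2\frac{1-\ell}{\ell}+(\kappa-\sigma)^2\frac{\ell}{1-\ell}+\alpha(\kappa-\sigma)^2
&\ge2\alpha\sigma(\kappa-\sigma)+\alpha(\kappa-\sigma)^2\\
&=\alpha(\kappa^2-\sigma^2).
\end{aligned}
$$

This proves (9).

Now set $t=D_i\wedge D_j\wedge\tau$ in (9) and average. The mean of $M(t,\tau)$ is $\pi(1-\theta)\tilde C$, and the mean of $\kappa^2-\sigma^2$ is $\pi(1-\theta)$. Since $M(0,\tau)=\pi C$, we obtain (2).

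For the rest of the proof, let $\alpha=\sqrt{1-\theta}$. By (1) and (2),

$$
\theta(C^{td}-C)=(1-\theta)(C-\tilde C)\le\alpha^2-\alpha^3.
$$

Dividing by $\theta=1-\alpha^2$ gives the upper bound in (3).

*Sharpness of the lower bound.* Let $Z$ be uniform on $\{1,\dots,k\}$. Given $Z$, let $T$ be uniform on $(0,1)$ with probability $1-\alpha$, and uniform on $(Z,Z+1)$ otherwise. Take $D\equiv1$ and $T_{max}=k+1$. The usable proportion is θ, while $C^{td}=1/2$ and $\tilde C=1-1/(2k)$. Let $k\to\infty$ in (1).

*Sharpness of the upper bound.* Take three groups and a small $\delta>0$. Group 1 has probability $\delta(1-\alpha)$. Groups 2 and 3 share the remaining probability in the ratio $(1-\alpha):\alpha$. For $0\le t\le T_{max}=2$, let

$$
S(t;1)=(1-t)_+,\qquad S(t;2)=1-\delta\alpha\min(t,1),\qquad S(t;3)=1-\delta\alpha(t-1)_+.
$$

After time 2, groups 2 and 3 have a common exponential tail.

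Condition on $V<2$ and let $\delta\to0$. The probability that both individuals fail before time 2 tends to zero. In the limit, the individual who fails first belongs to groups 1, 2 and 3 with probabilities $1-\alpha$, $\alpha(1-\alpha)$ and $\alpha^2$. Independently, the partner belongs to groups 2 and 3 with probabilities $1-\alpha$ and $\alpha$. The mean scores for the three kinds of first event are therefore $1$, $(1+\alpha)/2$ and $\alpha/2$.

Censoring at time 1 discards exactly the third kind. The usable proportion tends to θ, and

$$
C\to1-\frac\alpha2,\qquad C^{td}\to\frac1{1+\alpha}+\frac\alpha2,\qquad C^{td}-C\to\frac{\alpha^2}{1+\alpha}.
$$

Since $V$ is continuous, we can move the censoring time to make the usable proportion exactly θ. This affects a vanishing proportion of comparable pairs and leaves the limits unchanged.

*Removal of ties.* In either example, add an independent covariate $Y$, uniform on $(0,1)$, and replace the true and predicted curves by $S(t;Z)^{1+\eta Y}$. Since $0<S(T_i;Z_i)<1$ almost surely, ties now have probability zero. As $\eta\to0$, the joint law converges in total variation by Scheffé's lemma. The pair score converges almost everywhere to the original score with ties broken by the independent variables $Y_i,Y_j$. Both indices therefore converge to their original values, and θ is restored as before. ∎

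### A.2 Growth of the Time-Dependent AUC

*Proof of Theorem 2.* Put $R_i=r(Z_i)$ and $h_i(t)=h(t,R_i)$. By (4), for $t\in\mathcal T$,

$$
u(t):=2\bar F(t)\{1-\mathrm{AUC}(t)\}
=\frac{\mathbb E[\min\{h_i(t),h_j(t)\}S_i(t)S_j(t)]}{\mathbb E[h_i(t)S_i(t)]}.
$$

The function in the theorem is $(\bar F-u)/2$. It therefore suffices to show that, for $s<t$ in $\mathcal T$,

$$
u(t)\ge u(s)-\{\bar F(s)-\bar F(t)\}. \tag{13}
$$

We compare both sides with a quantity that uses the hazards at $s$ and the survivors at $t$:

$$
u^*=\frac{\mathbb E[\min\{h_i(s),h_j(s)\}S_i(t)S_j(t)]}{\mathbb E[h_i(s)S_i(t)]}.
$$

Its denominator is positive and is at most $f(s)/\lambda_0(s)<\infty$.

*Step 1: changing the hazards.* This step is a form of the classical fact that a progressive transformation reduces inequality [13]. The function

$$
\beta(\rho)=\mathbb E\big[S_j(t)\big(I_{\{R_j>\rho\}}+I_{\{R_j\ge\rho\}}\big)\big]
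$$

is non-increasing. For every positive non-decreasing $k$, symmetry gives

$$
\mathbb E[\min\{k(R_i),k(R_j)\}S_i(t)S_j(t)]=\mathbb E[k(R_i)\beta(R_i)S_i(t)].
$$

Let ν be the law of $R_i$ reweighted by $h_i(s)S_i(t)$, and put $w(\rho)=h(t,\rho)/h(s,\rho)$. By (R4), $w$ is non-increasing. Hence (F1) gives

$$
u(t)=\frac{\int w\beta\,d\nu}{\int w\,d\nu}\ge\int\beta\,d\nu=u^*.
$$

*Step 2: changing the survivors.* For $y>0$, let

$$
A(y)=\mathbb P\{T_i>s,\ h_i(s)>y\},\qquad B(y)=\mathbb P\{T_i>t,\ h_i(s)>y\}.
$$

Writing each hazard and each minimum as an integral over its level sets gives

$$
u(s)=\frac{\int A^2\,dy}{\int A\,dy},\qquad u^*=\frac{\int B^2\,dy}{\int B\,dy}.
$$

The probability of surviving from $s$ to $t$ is non-increasing in the score, and the events $\{h_i(s)>y\}$ are nested upper sets of the score. Thus

$$
\frac{B(y)}{A(y)}=\mathbb P\{T_i>t\mid T_i>s,\ h_i(s)>y\}
$$

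is non-increasing on $\{A>0\}$. Apply (F1) with $d\nu$ proportional to $A\,dy$, with $w=B/A$ and with $\beta=A$. This gives $\int AB\big/\int B\ge u(s)$.

Finally, $B\ge A-\{\bar F(s)-\bar F(t)\}$ pointwise. Therefore

$$
u^*\ge\frac{\int AB\,dy}{\int B\,dy}-\{\bar F(s)-\bar F(t)\}\ge u(s)-\{\bar F(s)-\bar F(t)\}.
$$

Together with Step 1, this proves (13). ∎

### A.3 Joint Range of the Two Indices

*Proof of Theorem 3.* Regard $u$ as a function of $x=F(t)$, defined outside a null set. The variable $F(V)$ has density $2(1-x)$, so

$$
1-C=\frac1\pi\int_0^pu\,dx,\qquad 1-C^{td}=\frac1{\theta\pi}\int_0^pug\,dx,\qquad \theta\pi=\int_0^p2(1-x)g\,dx. \tag{14}
$$

*Necessity.* We have $0\le u(x)\le1-x$, so $c=C$ lies in $[1/2,1]$. By (13), $u(x)+x$ is non-decreasing. By definition, the functions $u$, $u_{0,b_c}$ and $u_{a_c,1}$ have the same integral over $(0,p)$.

If $u(x)>(b_c-x)_+$, then $u(x')\ge(b_c-x')_+$ for every $x'>x$ at which $u$ is defined. Hence $u-u_{0,b_c}$ satisfies the hypothesis of (F2). So does $u_{a_c,1}-u$, with crossing point $a_c$. Since $g$ is non-increasing,

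$$
\int_0^pu_{a_c,1}\,g\,dx\le\int_0^pu\,g\,dx\le\int_0^pu_{0,b_c}\,g\,dx.
$$

Thus $(C,C^{td})$ belongs to the closed set (5).

*Construction.* Fix $0\le a\le b\le1$. Let $Z$ be uniform on $(0,1)$, and let ξ be an independent standard exponential variable. Let $\phi(z)$ be the length of $(0,z)\setminus(a,b)$. For $L>0$, put

$$
\phi_L(z)=L\phi(z)+z/L,\qquad T^0=\xi e^{\phi_L(Z)}.
$$

Let $F_L$ be the distribution function of $T^0$, and set $U_L=F_L(T^0)$ and $T=F^{-1}(U_L)$. Then $T$ has distribution $F$, and

$$
\mathbb P(T>t\mid Z)=\exp\big\{-F_L^{-1}(F(t))\,e^{-\phi_L(Z)}\big\}.
$$

This is a PH model. It satisfies (R3), since $F$ is absolutely continuous and $F_L$ has a positive continuous density. It has no ties, since $\phi_L$ is strictly increasing.

We have

$$
U_L=\int_0^1\big[1-\exp\{-\xi e^{\phi_L(Z)-\phi_L(z)}\}\big]\,dz.
$$

By dominated convergence, $U_L\to U$ almost surely as $L\to\infty$, where

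$$
U=\begin{cases}a+(b-a)(1-e^{-\xi}),&Z\in(a,b),\\ Z,&\text{otherwise.}\end{cases}
$$

Unless both covariates of a pair lie in $(a,b)$, the pair is almost surely concordant for all large $L$. Given that both lie in $(a,b)$, the variables $U_i,U_j$ are independent and uniform on $(a,b)$. The score then converges to $I_{\{(Z_i-Z_j)(\xi_i-\xi_j)>0\}}$, whose conditional mean given $U_i,U_j$ is one half.

Consequently, for every bounded and almost everywhere continuous function $k$,

$$
\mathbb E[(1-K)\,k(F(V))]\to\int_a^b(b-x)k(x)\,dx.
$$

Taking $k=I_{(0,p)}$ and $k=gI_{(0,p)}$ shows that $(C,C^{td})\to(\Gamma(a,b),\Gamma^{td}(a,b))$.

*Filling the region.* Fix $c<1$, so that $a_c<p$. For $a\in[0,a_c]$, the function $b\mapsto\Gamma(a,b)$ decreases continuously and strictly on $[a,1]$, from $1$ to a value at most $c$. There is thus a unique $b(a)$ with $\Gamma(a,b(a))=c$.

Uniqueness and compactness make $b(a)$ continuous, with $b(0)=b_c$ and $b(a_c)=1$. Hence $\Gamma^{td}(a,b(a))$ takes every value between the two bounds in (5). For $c=1$, both bounds equal one and we take $a=b=0$. ∎

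### A.4 Largest Bias under Proportional or Converging Hazards

*Proof of Corollary 1.* Since $\mathrm{AUC}\ge1/2$, we have $\tilde C\ge1/2$. The upper bound in (6) follows from (1).

For the lower bound, put $x_0=1-\sqrt{1-\theta\pi}$, so that $x_0(2-x_0)=\theta\pi$. Let $b=b_c$ with $c=C$. By (14), the function $(1-x)\{g(x)-I_{\{x<x_0\}}\}$ satisfies the hypothesis of (F2) on $(0,p)$. The ratio $(b-x)_+/(1-x)$ is non-increasing, so

$$
\int_0^p(b-x)_+\,g\,dx\le\int_0^{x_0}(b-x)_+\,dx.
$$

Theorem 3 now gives

$$
C-C^{td}\le\Delta(b):=\frac1{\theta\pi}\int_0^{x_0}(b-x)_+\,dx-\frac1\pi\int_0^p(b-x)_+\,dx.
$$

Differentiation yields $\pi\Delta'(b)=\min(b,x_0)/\theta-\min(b,p)$. The point $b^*=x_0/\theta=\pi/(2-x_0)$ lies in $[x_0,p]$, because $\pi=p(2-p)$ and $x_0\le p$. The derivative is non-negative before $b^*$ and non-positive after it. Thus

$$
\max_b\Delta(b)=\frac{(1-\theta)(b^*)^2}{2\pi}=\frac{\pi(1-\theta)}{2(2-x_0)^2},
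$$

which proves the lower bound in (6).

For sharpness, censor everyone at $F^{-1}(x_0)$. The construction in Appendix A.3 approaches the lower bound with $(a,b)=(0,b^*)$ and the upper bound with $(a,b)=(x_0,1)$.

Since $1-\theta\le(1-x_0)^2$ and $(1-x_0)/(2-x_0)\le1/2$, the lower bound is at least $-\pi/8$. As $\theta\to0$, the two bounds tend to $-\pi/8$ and $1/2$.

It remains to prove (7). Again take $b=b_c$ with $c=C$. From $(b-x)_+\le b(1-x)$ and Theorem 3, we obtain $1-C^{td}\le b/2$. The non-increasing ratio $(b-x)_+/(1-x)$ has a $(1-x)$-weighted mean on $(0,p)$ at least as large as on $(0,1)$. Hence

$$
1-C=\frac1\pi\int_0^p(b-x)_+\,dx\ge\int_0^1(b-x)_+\,dx=\frac{b^2}{2}\ge2(1-C^{td})^2.\qquad∎
$$
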